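# A short proof of the relaxation theorem for state constrained delay differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankowska and Haidar proved relaxation and neighboring feasible trajectory theorems for a delay inclusion $\dot x(t)\in F(t,x_t)$ whose state is confined to a closed set $K\subset\mathbb R^n$. They assume that the initial history is Lipschitz and that $F$ is measurable in time, locally Lipschitz in the history and of sublinear growth. At the boundary of $K$ they require upper semicontinuity and an inward pointing condition. We give a short, self-contained proof of these theorems under the same assumptions. An Euler scheme follows the reference velocity and switches to an inward velocity when necessary. One scalar inequality bounds the total correction, and one Filippov iteration turns the resulting arc into a trajectory of the nonconvex inclusion.

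**Index Terms.** Delay differential inclusions, state constraints, relaxation, neighboring feasible trajectories, Euler scheme.

## I. INTRODUCTION

A control system whose velocity depends on its recent past can be written as

$$\dot x(t)\in F(t,x_t)\quad\text{a.e. } t\in[t_0,T],\qquad x_{t_0}=\varphi, \tag{1}$$

where $x_t(\theta)=x(t+\theta)$ for $\theta\in[-\tau,0]$. Many models also impose a state constraint

$$x(t)\in K\qquad\forall\,t\in[t_0,T], \tag{2}$$

with $K\subset\mathbb R^n$ nonempty and closed. Haddad's viability theorem [16] provides solutions of (1)–(2) when $F$ has convex values. For nonconvex $F$, one asks whether the feasible trajectories of the convexified inclusion are limits of feasible trajectories of (1).

For systems without delay, positive answers have been obtained under inward pointing conditions [5], [10], [12], [14], [15]. They usually come with a neighboring feasible trajectory (NFT) estimate, which bounds the distance from a trajectory to the feasible ones by a multiple of its constraint violation. Frankowska and Mazzola [13], [14] introduced a condition suited to nonsmooth constraints and measurable time dependence. Frankowska and Haidar [11] adapted it to delays as follows. For $\lambda>0$, let

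$$\mathcal K_\lambda=\{\psi\in\mathcal C([-\tau,0],\mathbb R^n):\ \psi\text{ is }\lambda\text{-Lipschitz},\ \psi(0)\in\partial K\},$$

and let $N^1_K(x)$ be the set of unit vectors in the Clarke normal cone to $K$ at $x$. Their condition is

$$(IP^\lambda_{rel})\quad\begin{cases}\forall\,t\in[0,T],\ \forall\,\psi\in\mathcal K_\lambda,\ \forall\,v\in F(t,\psi)\text{ with }\max\limits_{\nu\in N^1_K(\psi(0))}\langle\nu,v\rangle\ge0,\\[2mm] \exists\,w\in\operatorname{Liminf}_{(s,\phi)\to(t,\psi)}\operatorname{co}F(s,\phi)\text{ with }\max\limits_{\nu\in N^1_K(\psi(0))}\langle\nu,w-v\rangle<0.\end{cases}$$

The proof in [11] follows [13]. It modifies the reference velocity on part of a short interval, restores the dynamics by Filippov's theorem, and repeats this on successive intervals. The uniform inward pointing estimates rely on [14, Lemmas 3.5 and 3.7]. Convexity is then removed by the further construction of [5, Lemma 5.2]. The same general plan is used in later work such as [4].

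We prove one statement, Theorem 2, which contains the NFT and constrained relaxation results of [11] under their original hypotheses. The contribution is the proof, which is simpler in three respects.

- The inward velocity is obtained by minimizing a sublinear function. No description of the generalized gradient of the oriented distance and no semicontinuity of the normal cone are needed.
- One switching rule defines an approximate solution on the whole interval, however large the constraint violation. There is no local NFT lemma, and the reference trajectory is never replaced.
- Filippov's iteration is run once. Its error is a small multiple of $t-t_0$, so it also removes convexity while keeping the state in the interior of $K$, even from an initial point on $\partial K$.

Several ingredients are borrowed. The use of inequalities on both $w$ and $w-v$, the compactness argument that makes them uniform, and the mean value theorem for the oriented distance come from [11], [13], [14]. Our minimization is in the spirit of Ekeland's principle [8]. Bounding a total correction by a cone condition on short time windows is a classical device for the Skorokhod reflection problem [17], [19]. Euler schemes and trajectory tracking under state constraints appear, with other hypotheses, in [3], [7]. Theorem 1 combines the arguments of Aumann [2] and Filippov [9] on a partition accumulating at $t_0$, a type of partition also used in [4], [5].

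Section II gives the setting and the classical facts we use. The results are stated in Section III and proved in Section IV.

## II. PRELIMINARIES

### A. Notations and definitions

We write $B(x,r)$ for a closed Euclidean ball, $B=B(0,1)$, and $\operatorname{co}$ for the convex hull. The space $\mathcal C=\mathcal C([-\tau,0],\mathbb R^n)$ carries the uniform norm $\|\cdot\|_C$. We set $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. A vector $w$ belongs to $\operatorname{Liminf}_{(s,\phi)\to(t,\psi)}G(s,\phi)$ if, for every sequence $(t_j,\psi_j)\to(t,\psi)$, there are $w_j\in G(t_j,\psi_j)$ converging to $w$.

*Definition 1:* An *$F$-trajectory* is a continuous function on $[t_0-\tau,T]$ that is absolutely continuous on $[t_0,T]$ and solves (1). A *relaxed $F$-trajectory* is a $\operatorname{co}F$-trajectory. Either is *feasible* if it satisfies (2).

The distance to a set $S$ is denoted by $d_S$. For $K\ne\mathbb R^n$, the oriented distance

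$$g=d_K-d_{\mathbb R^n\setminus K}$$

is $1$-Lipschitz. It is negative exactly on $\operatorname{Int}K$ and zero exactly on $\partial K$. Its Clarke derivative is

$$g^\circ(z;v)=\limsup_{z'\to z,\ s\downarrow0}\frac{g(z'+sv)-g(z')}{s}.$$

Besides Ascoli's theorem and Gronwall's lemma, we use the following classical facts.

**(F1)** [6, Proposition 2.1.1 and Theorem 2.3.7] The function $g^\circ$ is upper semicontinuous in $(z,v)$, and sublinear and $1$-Lipschitz in $v$. For any $a,b$, there is $z\in[a,b]$ with $g(b)-g(a)\le g^\circ(z;b-a)$. If $b-a=\int_Jf(s)\,ds$, Jensen's inequality then gives

$$g(b)\le g(a)+\int_Jg^\circ(z;f(s))\,ds. \tag{3}$$

**(F2)** [18] Let $x\in\partial K$ and $\max_{\nu\in N^1_K(x)}\langle\nu,v\rangle<0$, which means that $v$ is interior to the Clarke tangent cone. Then there is $\kappa>0$ such that $z+sB(v,\kappa)\subset K$ for all $z\in K\cap B(x,\kappa)$ and $s\in[0,\kappa]$.

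**(F3)** [1, Chapter 8], [2] Let $G$ be a bounded measurable map from a bounded interval $I$ to the nonempty compact subsets of $\mathbb R^n$. Then $\operatorname{co}G$ is measurable. If $\Phi(t,w)$ is measurable in $t$ and continuous in $w$, some measurable selection of $G$ minimizes $\Phi(t,\cdot)$ over $G(t)$ for a.e. $t$. Every measurable selection of $\operatorname{co}G$ has the same integral over $I$ as some measurable selection of $G$ (Aumann's theorem).

### B. Assumptions

The map $F:[0,T]\times\mathcal C\rightsquigarrow\mathbb R^n$ has nonempty closed values. The hypotheses are those of [11].

**(H1)** $F(\cdot,\psi)$ is measurable for each $\psi\in\mathcal C$.

**(H2)** For each $R>0$ there is $\zeta_R\in\mathcal L^1([0,T],\mathbb R^+)$ such that, for a.e. $t$ and all $\phi,\psi$ of norm at most $R$,
$$F(t,\phi)\subset F(t,\psi)+\zeta_R(t)\|\phi-\psi\|_CB.$$

**(H3)** There is $\sigma>0$ such that $F(t,\psi)\subset\sigma(1+\|\psi\|_C)B$ for a.e. $t$ and all $\psi$.

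**(H4)** For each $(t,\psi)\in[0,T]\times\mathcal K_\lambda$ and $\varepsilon>0$, we have $F(s,\phi)\subset F(t,\psi)+\varepsilon B$ for all $(s,\phi)$ near $(t,\psi)$.

Throughout, we fix $\tau,r_0,\lambda_0>0$ and set

$$R=(1+\lambda_0\tau+r_0)e^{\sigma T},\qquad\lambda=\max\{\lambda_0,(1+R)\sigma\},\qquad\zeta=\zeta_R,\qquad Z=\int_0^T\zeta(s)\,ds. \tag{4}$$

This is the value of $\lambda$ in [11].

Let $X$ be the set of $\lambda$-Lipschitz $\psi\in\mathcal C$ with $\|\psi\|_C\le R$. It is compact by Ascoli's theorem. Let $\Theta\subset[0,T]$ be a set of full measure on which (H2), for this $R$, and (H3) hold. For $t\in\Theta$, both $F(t,\cdot)$ and $\operatorname{co}F(t,\cdot)$ are $\zeta(t)$-Lipschitz on $X$, with compact values contained in $\lambda B$.

*Definition 2:* An *initial datum* is a pair $(t_0,\varphi)$ with $t_0\in[0,T]$, $\varphi\in\mathcal C$ $\lambda_0$-Lipschitz and $\varphi(0)\in K\cap r_0B$. Given such a pair, put $r(t)=(1+\lambda_0\tau+r_0)e^{\sigma(t-t_0)}$. A continuous arc $y$ on $[t_0-\tau,T']$, where $t_0\le T'\le T$, is *admissible* if $y_{t_0}=\varphi$ and $y$ is absolutely continuous on $[t_0,T']$ with $\|\dot y(t)\|\le\sigma r(t)$ a.e.

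For an admissible arc, integration gives $1+\|y_s\|_C\le r(s)\le R$. Hence $y$ is $\lambda$-Lipschitz and, for $s\in[t_0,T']$,

$$y_s\in X,\qquad\operatorname{co}F(t,y_s)\subset\sigma r(t)B\quad\text{for all }t\in\Theta,\ t\ge s. \tag{5}$$

By (H3) and Gronwall's lemma, every relaxed $F$-trajectory issued from an initial datum is admissible.

The map $t\rightsquigarrow F(t,y_t)$ is measurable for admissible $y$. Indeed, $t\mapsto y_t$ is continuous, and on $\Theta\times X$ each function $(t,\psi)\mapsto d_{F(t,\psi)}(v)$ is measurable in $t$ and continuous in $\psi$.

## III. MAIN RESULTS

### A. Filippov's theorem with relaxation

The first result ignores the constraint (2). Its purpose is to make the cost of removing convexity vanish linearly at $t_0$.

**Theorem 1.** *Assume* (H1)–(H3). *Let $(t_0,\varphi)$ be an initial datum and $y$ an admissible arc on $[t_0-\tau,T]$. Suppose that $d_{\operatorname{co}F(t,y_t)}(\dot y(t))\le\gamma(t)$ a.e., with $\gamma$ integrable. Then for every $\alpha>0$ there is an $F$-trajectory $x$ with $x_{t_0}=\varphi$ and*

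$$\|x_t-y_t\|_C\le e^Z\Big(\alpha(t-t_0)+\int_{t_0}^t\gamma(s)\,ds\Big)\qquad\forall\,t\in[t_0,T].$$

### B. Neighboring feasible trajectories and relaxation

Near the boundary, any relaxed velocity can be made inward pointing by a correction which itself points inward, in proportion to its size.

**Lemma 1.** *Assume* (H1)–(H4) *and $(IP^\lambda_{rel})$, with $\lambda$ given by* (4), *and let $K\neq\mathbb R^n$. There is $\rho\in(0,1]$ with the following property. Let $\psi\in X$ satisfy $|g(\psi(0))|\le\rho$, and let $v(\cdot)$ be a measurable selection of $\operatorname{co}F(\cdot,\psi)$ on an interval $I\subset[0,T]$. Then $\operatorname{co}F(\cdot,\psi)$ has a measurable selection $w(\cdot)$ such that, for a.e. $t\in I$ and all $z\in B(\psi(0),\rho)$,*

$$g^\circ(z;w(t))\le-\rho,\qquad g^\circ(z;w(t)-v(t))\le-\rho\|w(t)-v(t)\|. \tag{6}$$

The main theorem follows from these two results.

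**Theorem 2.** *Let $\tau,r_0,\lambda_0>0$. Assume* (H1)–(H4) *and $(IP^\lambda_{rel})$, with $\lambda$ given by* (4). *There is $C>0$ with the following property. Let $t_0\in[0,T]$, let $\hat x$ be a relaxed $F$-trajectory on $[t_0-\tau,T]$ with $\lambda_0$-Lipschitz $\hat x_{t_0}$ and $\hat x(t_0)\in K\cap r_0B$, and let $\varepsilon_0>0$. Then there is a feasible $F$-trajectory $x$ with $x_{t_0}=\hat x_{t_0}$, $x((t_0,T])\subset\operatorname{Int}K$ and*

$$\|x_t-\hat x_t\|_C\le C\Big(\max_{s\in[t_0,T]}d_K(\hat x(s))+\varepsilon_0\Big)\qquad\forall\,t\in[t_0,T].$$

**Corollary 1.** *Under the assumptions of Theorem 2, let $\bar x$ be a feasible relaxed $F$-trajectory with $\lambda_0$-Lipschitz $\bar x_{t_0}$ and $\bar x(t_0)\in K\cap r_0B$. For every $\delta>0$ there is a feasible $F$-trajectory $x$ with $x_{t_0}=\bar x_{t_0}$, $x((t_0,T])\subset\operatorname{Int}K$ and $\|x_t-\bar x_t\|_C<\delta$ for all $t\in[t_0,T]$.*

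Corollary 1 is the relaxation theorem [11, Corollary 2]. Since $F$-trajectories are relaxed $F$-trajectories, Theorem 2 contains [11, Theorem 4]. The condition $(IPC^\lambda)$ of [11] is $(IP^\lambda_{rel})$ with $F$ in place of $\operatorname{co}F$, so it implies $(IP^\lambda_{rel})$. Hence [11, Theorem 3 and Corollary 1] also follow.

### C. The constant delay case

Let $\mathcal F:[0,T]\times\mathbb R^n\rightsquigarrow\mathbb R^n$ have nonempty closed values. The next statement contains [11, Theorem 5].

**Corollary 2.** *Suppose that $\mathcal F$ satisfies* (H1)–(H3) *with $\mathbb R^n$ in place of $\mathcal C$, and is upper semicontinuous at each point of $[0,T]\times(\partial K+\tau\lambda B)$, with $\lambda$ given by* (4). *Suppose also that, for all $t\in[0,T]$, $x\in\partial K$, $y\in B(x,\tau\lambda)$ and $v\in\mathcal F(t,y)$ with $\max_{\nu\in N^1_K(x)}\langle\nu,v\rangle\ge0$, there is*

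$$w\in\operatorname{Liminf}_{(s,z)\to(t,y)}\operatorname{co}\mathcal F(s,z)\quad\text{with}\quad\max_{\nu\in N^1_K(x)}\langle\nu,w-v\rangle<0.$$

*Then the conclusions of Theorem 2 and Corollary 1 hold for $\dot x(t)\in\mathcal F(t,x(t-\tau))$.*

## IV. PROOFS

We assume $t_0<T$, the case $t_0=T$ being trivial. Nearest points and other minimizers are chosen measurably by (F3).

### A. Proof of Theorem 1

Let $v(t)$ be the point of $\operatorname{co}F(t,y_t)$ nearest to $\dot y(t)$. The times

$$s_j=t_0+(T-t_0)\Big(1+\frac{\alpha}{2\lambda}\Big)^{-j},\qquad j\ge0,$$

decrease to $t_0$ and satisfy $2\lambda(s_j-s_{j+1})=\alpha(s_{j+1}-t_0)$. By Aumann's theorem, there is a measurable selection $f(t)\in F(t,y_t)$ with the same integral as $v$ on each $(s_{j+1},s_j]$. For $t$ in this interval,

$$\Big\|\int_{t_0}^t(f-v)\,ds\Big\|=\Big\|\int_{s_{j+1}}^t(f-v)\,ds\Big\|\le2\lambda(s_j-s_{j+1})\le\alpha(t-t_0).$$

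Define arcs $x^k$ with $x^k_{t_0}=\varphi$ as follows. Put $x^0=y$ and $\dot x^1=f$. For $k\ge1$, let $\dot x^{k+1}(t)$ be a point of $F(t,x^k_t)$ nearest to $\dot x^k(t)$. All these arcs are admissible by (5). With the nondecreasing function $b(t)=\alpha(t-t_0)+\int_{t_0}^t\gamma(s)\,ds$, we have

$$\|x^1_t-x^0_t\|_C\le b(t),\qquad\|\dot x^{k+1}(t)-\dot x^k(t)\|\le\zeta(t)\|x^k_t-x^{k-1}_t\|_C\quad\text{a.e., for }k\ge1.$$

By induction,

$$\|x^{k+1}_t-x^k_t\|_C\le\frac{b(t)}{k!}\Big(\int_{t_0}^t\zeta(s)\,ds\Big)^k,\qquad k\ge0. \tag{7}$$

Thus $x^k$ converges uniformly to an admissible arc $x$, and $\dot x^k\to\dot x$ a.e. and in $\mathcal L^1$. Since $F$ has closed values and

$$d_{F(t,x_t)}(\dot x^{k+1}(t))\le\zeta(t)\|x_t-x^k_t\|_C\to0\quad\text{a.e.},$$

the arc $x$ is an $F$-trajectory. Summing (7) gives the estimate. $\square$

### B. Proof of Lemma 1

*Step 1. Inward vectors decrease $g$.* We claim that, for $x\in\partial K$,

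$$\max_{\nu\in N^1_K(x)}\langle\nu,v\rangle<0\quad\Longrightarrow\quad g^\circ(x;v)<0. \tag{8}$$

Take $\kappa$ from (F2), $z\in B(x,\kappa/2)$ and $0<s\le\kappa$. Note that $|g(z)|\le\kappa/2$.

If $z\in K$, then $B(z,-g(z))\subset K\cap B(x,\kappa)$, so $B(z+sv,-g(z)+s\kappa)\subset K$. If $z\notin K$, a nearest point $z'\in K$ lies in $B(x,\kappa)$, so $g(z'+sv)\le-s\kappa$, while $\|z-z'\|=g(z)$. In both cases $g(z+sv)\le g(z)-s\kappa$, which proves (8).

*Step 2. A uniform alternative for $F$.* For $x\in\mathbb R^n$ and $\eta>0$, the function

$$p_{x,\eta}(u)=\max_{z\in B(x,\eta)}g^\circ(z;u)$$

is sublinear and $1$-Lipschitz. We claim that there is $\eta\in(0,1]$ such that, for all $t\in\Theta$, all $\psi\in X$ with $|g(\psi(0))|\le\eta$ and all $v\in F(t,\psi)$,

$$p_{\psi(0),\eta}(v)\le-\eta\qquad\text{or}\qquad p_{\psi(0),\eta}(w-v)\le-\eta\ \text{ for some }w\in\operatorname{co}F(t,\psi). \tag{9}$$

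Otherwise, for each $\eta=1/j$ there is a counterexample $(t_j,\psi_j,v_j)$ in the compact set $[0,T]\times X\times\lambda B$. Along a subsequence, these converge to some $(t,\psi,v)$. Then $\psi\in\mathcal K_\lambda$, and $v\in F(t,\psi)$ by (H4) and closedness of the values. Upper semicontinuity of $g^\circ$ gives

$$\limsup_{j}p_{\psi_j(0),1/j}(u_j)\le g^\circ(\psi(0);u)\qquad\text{whenever }u_j\to u.$$

The failure of (9) therefore yields $g^\circ(\psi(0);v)\ge0$, and $g^\circ(\psi(0);w-v)\ge0$ for every $w\in\operatorname{Liminf}_{(s,\phi)\to(t,\psi)}\operatorname{co}F(s,\phi)$. By (8), this contradicts $(IP^\lambda_{rel})$.

*Step 3. Minimization.* Put $\rho=\eta/(1+2\lambda)$. Given $\psi$ and $v(\cdot)$ as in the lemma, let

$$p=p_{\psi(0),\eta},\qquad q=p+\rho\|\cdot\|,$$

and let $w(t)$ minimize $q(\,\cdot-v(t))$ over $\operatorname{co}F(t,\psi)$. Since $v(t)$ is a competitor, $q(w(t)-v(t))\le0$. This gives the second inequality in (6).

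For the first, fix $t\in\Theta$ at which $w(t)$ is a minimizer. Write $w(t)=\sum_i\alpha_iv_i$ as a convex combination of points $v_i\in F(t,\psi)$, with all $\alpha_i>0$. Suppose that $p(v_i)>-\eta$ for some $i$. By (9), there is $w_i\in\operatorname{co}F(t,\psi)$ with

$$q(w_i-v_i)\le-\eta+2\lambda\rho<0.$$

Replacing $v_i$ by $w_i$ gives the point $w(t)+\alpha_i(w_i-v_i)$ of $\operatorname{co}F(t,\psi)$. As $q$ is sublinear, this point contradicts the minimality of $w(t)$. Hence $p(v_i)\le-\eta$ for every $i$, and $p(w(t))\le-\eta\le-\rho$. $\square$

*Remark:* Steps 2 and 3 are taken in this order because $(IP^\lambda_{rel})$ need not extend to $v\in\operatorname{co}F(t,\psi)$ with $w$ still in the lower limit, as [11, Lemma 7] asserts. Take $K=(-\infty,0]^2$ and $w=(-1,-1)$. Let $F(t,\psi)=\{w\}$, except at one time $\bar t$, where $F(\bar t,\psi)=\{w,(-5,-1),(1,3)\}$. All the hypotheses hold, and the lower limit is $\{w\}$. For $v=(-2,1)\in\operatorname{co}F(\bar t,0)$, neither $v$ nor $w-v=(1,-2)$ points inward at the origin. The main results of [11] are unaffected, since they follow from Theorem 2.

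### C. Proof of Theorem 2

If $K=\mathbb R^n$, apply Theorem 1 with $y=\hat x$, $\gamma=0$ and $\alpha$ small. Otherwise, take $\rho$ from Lemma 1 and set

$$\varphi=\hat x_{t_0},\qquad d=\max_{s\in[t_0,T]}d_K(\hat x(s)),\qquad\delta=\frac{\rho}{4\lambda},\qquad\varepsilon=\frac{\rho\wedge\varepsilon_0}{T+4+2Z},\qquad\alpha=\frac{\varepsilon e^{-Z}}4.$$

Divide $[t_0,T]$ into equal intervals $I_i=[t_i,t_{i+1}]$, of length $h$ so small that

$$\lambda h\le\varepsilon,\qquad\lambda\int_{t_0}^T\zeta(s)\Big(1\wedge\frac h{s-t_0}\Big)ds\le\alpha. \tag{10}$$

This is possible by dominated convergence.

*Step 1. The scheme.* We construct an admissible arc $y$ such that

$$g(y(t))\le-\varepsilon(t-t_0)\qquad\forall\,t\in[t_0,T]. \tag{11}$$

Start from $y_{t_0}=\varphi$, and suppose that $y$ has been constructed up to $t_i$. For $t\in I_i$, let $v(t)$ be the point of $\operatorname{co}F(t,y_{t_i})$ nearest to $\dot{\hat x}(t)$. If the extension with $\dot y=v$ satisfies (11) on $I_i$, keep it.

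Otherwise, call $I_i$ *active*. The rejected extension stays within $\lambda h\le\varepsilon$ of $y(t_i)$ and reaches a point where $g>-\varepsilon T$. Therefore

$$-\rho\le-(T+1)\varepsilon\le g(y(t_i))\le0. \tag{12}$$

Apply Lemma 1 with $\psi=y_{t_i}$, and use $\dot y=w$ on $I_i$ instead. This extension stays in $B(y(t_i),\rho)$. By (3) and the first inequality in (6),

$$g(y(t))\le g(y(t_i))-\rho(t-t_i),\qquad t\in I_i.$$

Since $\varepsilon\le\rho$, (11) holds on $I_i$. In both cases $y$ remains admissible by (5).

*Step 2. The distance from $y$ to $\hat x$.* The correction $u=\dot y-v$ satisfies $\|u\|\le2\lambda$ and vanishes a.e. outside the active intervals. Define the nondecreasing functions

$$m(t)=\int_{t_0}^t\|u(s)\|\,ds,\qquad E(t)=\int_{t_0}^t\|v(s)-\dot{\hat x}(s)\|\,ds,\qquad\Delta=m+E,$$

extended by zero for $t\le t_0$. Then $\|y_t-\hat x_t\|_C\le\Delta(t)$. For $s\in I_i$ we have $\|y_{t_i}-\hat x_s\|_C\le\varepsilon+\Delta(s)$, so (H2) and the choice of $v$ give

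$$E(t)\le Z\varepsilon+\int_{t_0}^t\zeta(s)\Delta(s)\,ds. \tag{13}$$

To bound $m$, let $t$ lie in an active interval. Remove the recent corrections from $y(t)$ by setting

$$J=[t_0\vee(t-\delta),t],\qquad a=y(t)-\int_Ju(s)\,ds.$$

Then $\|a-\hat x(t)\|\le m(t-\delta)+E(t)$, and hence

$$g(a)\le d+m(t-\delta)+E(t).$$

If $z\in[a,y(t)]$ and $I_i$ is an active interval meeting $J$, then

$$\|z-y(t_i)\|\le\|z-y(t)\|+\|y(t)-y(t_i)\|\le2\lambda\delta+\lambda(\delta+h)\le\rho.$$

The second inequality in (6) thus gives $g^\circ(z;u(s))\le-\rho\|u(s)\|$ for a.e. $s\in J$, this being trivial where $u(s)=0$. By (3),

$$g(y(t))\le g(a)-\rho\big(m(t)-m(t-\delta)\big).$$

On the other hand, $g(y(t))\ge-(T+2)\varepsilon$ by (12) and $\lambda h\le\varepsilon$. Combining these bounds and using $\rho\le1$, we obtain

$$\rho\,m(t)\le d+(T+2)\varepsilon+2m(t-\delta)+E(t). \tag{14}$$

This inequality holds for all $t\in[t_0,T]$. Indeed, it holds at $t_0$, its right side is nondecreasing, and its left side is constant on each interval that is not active.

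Put $D=d+\varepsilon_0$. Add $\rho E(t)\le E(t)$ to (14), and use (13) and the choice of $\varepsilon$. This gives

$$\rho\,\Delta(t)\le D+2\Delta(t-\delta)+2\int_{t_0}^t\zeta(s)\Delta(s)\,ds.$$

Since $\Delta(\cdot-\delta)$ is nondecreasing, Gronwall's lemma yields

$$\Delta(t)\le A\big(D+\Delta(t-\delta)\big),\qquad A=\frac2\rho\,e^{2Z/\rho}.$$

For $N=\lceil T/\delta\rceil$ we have $\Delta(T-N\delta)=0$. Therefore

$$\|y_t-\hat x_t\|_C\le\Delta(T)\le(A+\dots+A^N)D\qquad\forall\,t\in[t_0,T]. \tag{15}$$

*Step 3. From $y$ to an $F$-trajectory.* For a.e. $t\in I_i$, we have $\dot y(t)\in\operatorname{co}F(t,y_{t_i})$ and $\|y_t-y_{t_i}\|_C\le\lambda(t-t_i)$. Hence

$$d_{\operatorname{co}F(t,y_t)}(\dot y(t))\le\gamma(t):=\lambda\zeta(t)\big(h\wedge(t-t_0)\big).$$

By (10),

$$\int_{t_0}^t\gamma(s)\,ds\le(t-t_0)\int_{t_0}^T\frac{\gamma(s)}{s-t_0}\,ds\le\alpha(t-t_0).$$

Theorem 1 now gives an $F$-trajectory $x$ with $x_{t_0}=\varphi$ and

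$$\|x_t-y_t\|_C\le2\alpha e^Z(t-t_0)=\frac\varepsilon2(t-t_0)\le D.$$

By (11), $g(x(t))\le-\frac\varepsilon2(t-t_0)$. So $x$ is feasible and $x((t_0,T])\subset\operatorname{Int}K$. By (15), the required estimate holds with

$$C=1+A+\dots+A^N,$$

which is independent of $t_0$, $\hat x$ and $\varepsilon_0$. $\square$

### D. Proof of Corollary 1

Apply Theorem 2 with $\hat x=\bar x$ and $\varepsilon_0=\delta/(2C)$, where $\delta$ is the tolerance in the corollary. The constraint violation of $\bar x$ is zero. $\square$

### E. Proof of Corollary 2

The map $F(t,\psi)=\mathcal F(t,\psi(-\tau))$ satisfies (H1)–(H3). The evaluation $\psi\mapsto\psi(-\tau)$ is continuous, and every $\psi\in\mathcal K_\lambda$ satisfies $\psi(0)\in\partial K$ and $\psi(-\tau)\in B(\psi(0),\tau\lambda)$. The remaining assumptions on $\mathcal F$ therefore give (H4) and $(IP^\lambda_{rel})$ for $F$, so Theorem 2 and Corollary 1 apply. $\square$
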